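# Alternating Minimization Converges Super-Linearly without Anti-Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Minimization (AM) for a noiseless mixture of two linear regressions converges super-linearly when the covariates are Gaussian. The known proofs rest on anti-concentration, which makes the fraction of mislabeled samples vanish with the error. This already fails for random signs. We show that super-linear convergence does not need it. Suppose the covariates have more than two moments and the true parameters are an isolated minimizer of the population loss. Then, with $\mathcal O(d)$ samples per round, locally initialized AM has error $e^{-\Omega(t\log t)}$ after $t$ rounds. We also find the worst-case rates, including their leading constants. The rate is $t^{-(1/2+o(1))t}$ for sub-Gaussian covariates and $2^{-(1/4+o(1))t^2}$ for random signs. With $n$ samples per round, exact recovery takes $n^{1+o(1)}$ and $(1+o(1))\log_2 n$ rounds, respectively, in the worst case. The results for random signs follow from a multi-scale Littlewood–Offord inequality.

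## 1 INTRODUCTION

We observe independent samples from the model
$$y_i=\langle x_i,\theta^*_{z_i}\rangle ,$$
where $x_i\in\mathbb R^d$ and the hidden label $z_i\in\{1,2\}$ is independent of $x_i$. Each label has probability at least $p>0$. The task is to recover $(\theta_1^*,\theta_2^*)$. AM does this by repeatedly assigning each sample to the regressor that fits it better, and then refitting both regressors by least squares.

For Gaussian covariates, Yi et al. [YCS14, YCS16] proved local linear convergence. Ghosh and Ramchandran [GR20] showed that the rate is super-linear, with exponent $3/2$, until the error reaches about $n^{-1/2}$. Chandrasekher et al. [CPT21] proved that this exponent is sharp for the closely related problem of real phase retrieval. Shen and Sanghavi [SS19] obtained super-linear convergence for iterative trimming, under Gaussian-type anti-concentration.

For more general covariates, the guarantees we know of give linear rates. Ghosh et al. [GPGR19] analyze AM for phase retrieval under a small-ball condition. The agnostic analyses in [GMPS22, G26] assume a margin between the components. Krahmer and Liu [KL18] remove small-ball assumptions from phase retrieval, but they study convex programming.

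The mechanism in [GR20] is as follows. Put
$$\Delta=\theta_1^*-\theta_2^*,\qquad R=\langle x,\Delta\rangle .$$
At error $\delta$, the mislabeled samples typically have $|R|\lesssim\delta$, and for Gaussian $x$ this has probability $\mathcal O(\delta/\|\Delta\|)$. In general, however, $\mathbb P(0<|R|\le\delta)$ can decay arbitrarily slowly. For random signs, cancellation can keep it nearly constant over an arbitrarily long range of scales. We therefore ask:

*Is super-linear convergence a property of AM, or of the Gaussian design?*

It is a property of AM, and the design determines how fast it is.

| Covariates | Relative error after $t$ rounds | Rounds to relative error $\epsilon$ | Rounds to exact recovery |
|---|---|---|---|
| Gaussian [GR20] | $e^{-\Omega((3/2)^t)}$, above a floor | $\mathcal O(\log\log\frac1\epsilon)$, above a floor | – |
| Random signs | $2^{-(1/4+o(1))t^2}$ | $(2+o(1))\sqrt{\log_2\frac1\epsilon}$ | $(1+o(1))\log_2n$ |
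| Sub-Gaussian | $t^{-(1/2+o(1))t}$ | $(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$ | $n^{1+o(1)}$ |

The last two rows are matching upper and lower bounds for the worst instance. There $n/d$ is a large constant, and $n\to\infty$ before $t\to\infty$ or $\epsilon\to0$.

**Our Contributions:**

- We prove super-linear convergence under a moment bound and a necessary non-degeneracy condition (Theorem 1). No density, margin or rate of anti-concentration is assumed, and there is no error floor.
- For random signs we prove the faster rate $2^{-(1/4-o(1))t^2}$, whatever the arithmetic structure of $\Delta$ (Theorem 2).
- We show that the sub-Gaussian and random-sign rates are attained, and so are the corresponding bounds on exact recovery (Theorem 3).
- We give a version without sample splitting that holds for all nearby initial points at once (Theorem 4).

### 1.1 Notations

The Euclidean and operator norms are written $\|\cdot\|$, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable. Unless stated otherwise, constants $c,C,C_1,\dots$ depend only on $p$ and on the parameters $q,L,\lambda$ introduced below. In particular, they do not depend on $d$, $n$, $\Delta$ or the radius $a$.

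## 2 AM FOR THE MIXTURE OF REGRESSIONS

AM is a heuristic for minimizing $\sum_i\min_j(y_i-\langle x_i,\theta_j\rangle)^2$. We study the algorithm of [YCS14, GR20].

> **Algorithm 1.** Start from $(\theta_1^{(0)},\theta_2^{(0)})$. In round $t=0,1,\dots$:
> 1. Take $n$ fresh samples.
> 2. Let $J_1=\{i:|y_i-\langle x_i,\theta_1^{(t)}\rangle|<|y_i-\langle x_i,\theta_2^{(t)}\rangle|\}$, and let $J_2$ be its complement.
> 3. For $j=1,2$, let $\theta_j^{(t+1)}$ be the minimum-norm least-squares fit to the samples in $J_j$.

We write
$$e_j^{(t)}=\theta^{(t)}_j-\theta_j^*,\qquad \delta_t=\max_j\|e_j^{(t)}\|,\qquad \tau=\min\{t:\delta_t=0\}.$$
Thus $\tau$ is the time of exact recovery. When discussing one round, we drop the index $t$ and mark the output by $+$.

## 3 MAIN RESULTS

**Assumption 1.** For some $q>2$ and all unit vectors $u$, $\|\langle x,u\rangle\|_{L^q}\le L$.

We call $x$ *sub-Gaussian* if, in addition, $\|\langle x,u\rangle\|_{L^r}\le L\sqrt r$ for all $r\ge1$ and all unit $u$.

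**Assumption 2.** There are $a,\lambda>0$ such that
$$\mathbb E\big[xx^\top\mathbf 1\{|R|>a\}\big]\succeq\lambda I,\qquad \mathbb P(0<|R|\le a)\le c_0,$$
where $c_0=c_0(p,q,L,\lambda)>0$ is a sufficiently small constant.

Assumption 2 only excludes degenerate problems and names the radius $a$. If $\mathbb E[xx^\top\mathbf 1\{R\neq0\}]$ is positive definite, take $\lambda$ to be half its least eigenvalue. Both conditions then hold for all small $a$. If instead this matrix has a null vector $v$, then $(\theta_1^*+sv,\theta_2^*)$ fits almost every sample exactly, for every $s$. In that case the truth is not an isolated minimizer.

Put $\pi_n=Cn^{1-\min(q,4)/2}$ in general, and $\pi_n=Ce^{-cn}$ if $x$ is sub-Gaussian.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $n\ge Cd$ and $\delta_0\le ca$. For every $T\ge2$, with probability at least $1-2^{-T}-T\pi_n$,*
$$\delta_T\le\Big(\frac{C\log T}{T}\Big)^{(\frac12-\frac1q)T}\delta_0 .$$
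*If $x$ is sub-Gaussian, the bound improves to*
$$\delta_T\le\Big(\frac{C\log^2T}{T}\Big)^{T/2}\delta_0,$$
*and $\tau\le Cn\log\log n$ with probability tending to one as $n\to\infty$.*

The proof, in Section 5, combines two observations.

1. A mislabeled sample matters only when $|R|$ is comparable to the current error.
2. The error halves in each round, so a given value of $|R|$ is comparable to it in only a few rounds.

Hence all the rounds share one unit of probability mass, and most of them must be fast. Bounding a product of contraction factors through their sum is familiar from the Newton–Dinkelbach method [R98] and from quasi-Newton methods [RN22].

### 3.1 Faster Rates: Random Signs

Let $x$ be uniform on $\{\pm1\}^d$. By the Berry–Esseen theorem, Assumption 2 holds with $\lambda=1/2$ and $a=c\|\Delta\|$ whenever $\Delta\ne0$ and $\|\Delta\|_\infty\le c\|\Delta\|$.

**Theorem 2.** *Let $x$ be uniform on $\{\pm1\}^d$, and assume the hypotheses of Theorem 1. For every $\eta>0$ there is $T_0=T_0(\eta,p,\lambda)$ such that for $T\ge T_0$, with probability at least $1-1/T-T\pi_n$,*
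$$\delta_T\le2^{-(1/4-\eta)T^2}\delta_0 .$$
*Moreover, $\tau\le(1+\eta)\log_2n$ with probability tending to one as $n\to\infty$.*

The reason is arithmetic. A general random variable can put mass $2^{-k}$ on each of $2^k$ well-separated scales. A weighted sum of random signs can do so on only $(1+o(1))k$ scales (Lemma 2).

### 3.2 Matching Lower Bounds

**Theorem 3.** *Let the labels be uniform and let $n=\kappa d$, where $\kappa$ is a sufficiently large fixed integer. There are instances satisfying the hypotheses of Theorem 1 for which the following hold with probability tending to one as $d\to\infty$.*

*(a) The coordinates of $x$ are i.i.d., with a fixed symmetric density on $[-2,2]$, and*
$$\delta_t\ge\Big(\frac{c}{t\log^2(t+1)}\Big)^{t/2}\delta_0\qquad\text{for all }1\le t\le n/\log^4n .$$

*(b) The vector $x$ is uniform on $\{\pm1\}^d$, and*
$$\delta_t\ge c^t\,2^{-t^2/4}\,\delta_0\qquad\text{for all }t\le\log_2n-2\log_2\log n .$$

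*In both cases $L$ and $\lambda$ are absolute constants, $1\le\|\Delta\|\le2$, and $a,\delta_0,c>0$ depend only on $\kappa$.*

### 3.3 Reusing the Samples

**Theorem 4.** *Let $x$ be sub-Gaussian, let Assumption 2 hold, and run AM on the same $n\ge Cd$ samples in every round. With probability at least $1-C/n$, simultaneously for all initial points with $\delta_0\le ca$ and all $T\ge2$,*
$$\delta_T\le\Big(\frac{C\log^2T}{T}+\frac{C(d+\log n)}{n}\Big)^{T/2}\delta_0 .$$

So the rate of Theorem 1 survives without splitting for at least $n/(d+\log n)$ rounds. Theorems 2–4 are proved in the supplementary material.

## 4 INITIALIZATION

All our guarantees are local, and we do not propose an initializer for general covariates. In Theorems 1 and 2, the initial point may come from any procedure run on separate data. In Theorem 4 it may depend on the data arbitrarily.

The slow convergence in Theorem 3 does not require adversarial starting directions. The proof applies to every start at the prescribed distance $\delta_0$ whose errors have norm at most $\delta_0/100$ on the support of $\Delta$. This support has size $\mathcal O(\log n)$, so uniformly random error directions qualify with probability tending to one.

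## 5 PROOF OF THEOREM 1

For one round with $\delta>0$, define
$$W=\frac{|\langle x,e_1\rangle|+|\langle x,e_2\rangle|}{\delta},\qquad U=\frac1n\sum_{i=1}^n\frac{R_i^2}{\delta^2}\,\mathbf 1\{|R_i|\le\delta W_i\}.$$
Set $W=U=0$ if $\delta=0$. Given the past, $\|W\|_{L^q}\le2L$. The next lemma is proved in Section A.

**Lemma 1.** *If $\delta\le ca$, then with conditional probability at least $1-\pi_n$,*
$$\delta_+^2\le C_1U\delta^2\qquad\text{and}\qquad\delta_+\le\delta/2 .$$

**The rate.** Let $g_t$ be the conditional mean of $U_t$ given the past. With the convention $0/0=1$, the product $\prod_{t<T}U_t/g_t$ has mean one. By Markov's inequality and Lemma 1, with probability at least $1-2^{-T}-T\pi_n$ the error halves in each of the first $T$ rounds and
$$\delta_T^2\le(2C_1)^T\delta_0^2\prod_{t<T}g_t. \tag{1}$$
We may assume $\delta_T>0$. Freeze the iterates, and for an independent $x$ define
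$$A_t=\{\delta_t/T<|R|\le T\delta_t\}\cup\{W_t>T\}.$$
Since the error halves, any number lies in at most $2\log_2T+1$ of the intervals $(\delta_t/T,T\delta_t]$. Also $\mathbb P(W_t>T)\le4L^2/T^2$. Therefore
$$\frac1T\sum_{t<T}\mathbb P(A_t)\le\frac{C\log T}{T}. \tag{2}$$

The quantity $(R/\delta_t)^2\mathbf 1\{|R|\le\delta_tW_t\}$ is always at most $W_t^2$, and it is at most $T^{-2}$ outside $A_t$. Hölder's inequality gives
$$g_t\le T^{-2}+\mathbb E[W_t^2\mathbf 1_{A_t}]\le T^{-2}+\|W_t\|_{L^q}^2\,\mathbb P(A_t)^{1-2/q}. \tag{3}$$
By (2) and concavity, the average of the $g_t$ is at most $C(\log T/T)^{1-2/q}$. Their geometric mean is no larger, so (1) gives the first claim.

If $x$ is sub-Gaussian, apply (3) with exponent $2+2\log T$ in place of $q$. The average of the $g_t$ is then at most $C\log^2T/T$, which gives the second claim.

**Exact recovery.** Let $h=C\sqrt{\log n}$. Choose an integer $b=\mathcal O(\log\log n)$ with $h\sqrt{C_1}\,2^{1-b}<1$, and put $T=10nb$. With probability $1-o(1)$, the conclusions of Lemma 1 hold and all $W_i\le h$ in each of the first $T$ rounds.

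Let $\rho_t$ be the largest value $|R_i|\le h\delta_t$ in round $t$, or zero if there is none. Then $\delta_{t+1}\le\sqrt{C_1}\rho_t$. Define
$$\mu_t=\mathbb P(\rho_t\le|R|\le h\delta_t)$$
for an independent $R$ if $\rho_t>0$, and $\mu_t=1$ otherwise.

Suppose $\tau>T$. Then each $\rho_t$ is positive, and $h\delta_{t+b}<\rho_t$. So the intervals $[\rho_t,h\delta_t]$ for $t=0,b,\dots,T-b$ are disjoint, and the corresponding $10n$ numbers $\mu_t$ sum to at most one.

On the other hand, $\mu_t<1/(2n)$ requires some $|R_i|$ to lie in
$$\{r\in(0,h\delta_t]:\mathbb P(r\le|R|\le h\delta_t)<1/(2n)\}.$$
This set has probability at most $1/(2n)$. Hence $\mu_t\ge1/(2n)$ with conditional probability at least $1/2$. By Azuma's inequality, this happens in more than $2n$ of the $10n$ rounds with probability $1-e^{-cn}$, and then the sum exceeds one. Thus $\mathbb P(\tau>T)\to0$. ∎

## 6 CONCLUSION

Super-linear convergence of AM requires no anti-concentration at small scales. Its worst-case speed is governed by how many scales the law of $\langle x,\Delta\rangle$ can occupy.

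Two questions remain open here. With reused samples and bounded $n/d$, Theorem 4 gives only a linear rate, and we do not know whether its second term is needed. For heavy tails, the order $t\log t$ in the exponent is optimal by Theorem 3(a), but we do not know the best replacement for the constant $1/2-1/q$.

## References

- [CPT21] K. A. Chandrasekher, A. Pananjady, C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859.
- [E68] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- [G26] A. Ghosh. Expectation Maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842.
- [GMPS22] A. Ghosh, A. Mazumdar, S. Pal, R. Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166.
- [GPGR19] A. Ghosh, A. Pananjady, A. Guntuboyina, K. Ramchandran. Max-affine regression: Provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255.
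- [GR20] A. Ghosh, K. Ramchandran. Alternating minimization converges super-linearly for mixed linear regression. *AISTATS*, 2020. arXiv:2004.10914.
- [H77] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.
- [KL18] F. Krahmer, Y.-K. Liu. Phase retrieval without small-ball probability assumptions. *IEEE Trans. Inform. Theory*, 2018.
- [NV11] H. Nguyen, V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.*, 2011.
- [O88] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 1988.
- [R98] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.
- [RN22] A. Rodomanov, Yu. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.*, 2022.
- [TV09] T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 2009.
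- [V10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- [YCS14] X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. arXiv:1310.3745.
- [YCS16] X. Yi, C. Caramanis, S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.
- [YY21] G. Yehuda, A. Yehudayoff. Slicing the hypercube is not easy. arXiv:2102.05536.

---

# SUPPLEMENTARY MATERIAL

## A Proof of Lemma 1

Let $S$ be the set of mislabeled samples. Write $X_I$ for the matrix with rows $x_i^\top$, $i\in I$, and put $G_j=X_{J_j}^\top X_{J_j}$. The normal equations give
$$G_1e_1^+=-\sum_{i\in S\cap J_1}x_iR_i,\qquad G_2e_2^+=\sum_{i\in S\cap J_2}x_iR_i. \tag{4}$$
A mislabeled sample satisfies $|R-\langle x,e_2\rangle|\le|\langle x,e_1\rangle|$ or $|R+\langle x,e_1\rangle|\le|\langle x,e_2\rangle|$. In both cases $|R|\le\delta W$. As in [GR20], least squares is a projection, so
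$$(e_j^+)^\top G_je_j^+\le\sum_{i\in S}R_i^2\le nU\delta^2. \tag{5}$$

**The Gram matrices.** For a unit vector $u$, let
$$H_{u,j}=\{z=j,\ |R|>a,\ \langle x,u\rangle^2\ge p\lambda/2\}.$$
Assumption 2 and Hölder's inequality give $p\lambda\le p\lambda/2+L^2\,\mathbb P(H_{u,j})^{1-2/q}$. Hence $\mathbb P(H_{u,j})\ge4\beta$ for a constant $\beta>0$. These events form a class of VC dimension $\mathcal O(d)$. Since $n\ge Cd$, with probability $1-Ce^{-cn}$ each of them contains at least $2\beta n$ samples.

Also $\mathbb P(\delta W\ge a)\le(2L\delta/a)^2\le\beta/2$. So with probability $1-e^{-cn}$, at most $\beta n$ samples have $\delta W_i\ge a$. The other samples in $H_{u,j}$ are labeled correctly, whence $G_j\succeq(\beta p\lambda/2)nI$. Together with (5), this proves the first inequality with $C_1=2/(\beta p\lambda)$, which does not depend on $c_0$.

**Contraction.** Each summand of $U$ is at most the corresponding value of
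$$V=W^2\,\mathbf 1\{0<|R|\le a\ \text{ or }\ \delta W>a\}.$$
If $c_0$ and $\delta/a$ are small enough, then
$$\mathbb EV\le4L^2\big(c_0+(2L\delta/a)^2\big)^{1-2/q}\le1/(8C_1).$$
Put $r=\min(q,4)/2$. The von Bahr–Esseen inequality gives $\mathbb E|\sum_i(V_i-\mathbb EV)|^r\le2n\,\mathbb E|V-\mathbb EV|^r\le Cn$. Hence $U\le1/(4C_1)$ except with probability $Cn^{1-r}$. In the sub-Gaussian case, Bernstein's inequality improves this probability to $Ce^{-cn}$. ∎

## B A multi-scale Littlewood–Offord inequality

In Sections B and C, $x$ is uniform on $\{\pm1\}^d$ and
$$s(r)=\mathbb P(r/2<|R|\le r).$$
We call $(r/2,r]$ the *shell* at scale $r$.

**Lemma 2.** *For $\gamma,\eta\in(0,1]$ there is $k_0$ such that the following holds for all $k\ge k_0$, all $d$ and all $\Delta\in\mathbb R^d$. If $r_1,\dots,r_N>0$ satisfy $r_{j+1}\le2^{-\gamma k}r_j$ and $s(r_j)\ge2^{-k}$ for all $j$, then $N\le(1+\eta)k$.*

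This is a robust form of Odlyzko's observation [O88] that a subspace of codimension $N$ contains at most a $2^{-N}$ fraction of the cube. Yehuda and Yehudayoff [YY21] prove exponential anti-concentration when the *coordinates* of $\Delta$ have many scales. Here the scales may arise from cancellation, and the leading constant is sharp.

Step 2 below uses dissociated sets as in [TV09]. Step 3 uses the level-set method of [H77, NV11] and Ruzsa's covering argument. The final count is in the spirit of Goemans' lemma on geometrically decreasing signed sums (see [R98]).

*Proof.* Implicit constants may depend on $\gamma$ and $\eta$. Suppose the conclusion fails. After discarding scales and rescaling, we have $N=\lfloor(1+\eta)k\rfloor+1\le3k$ and $r_N=1$. In particular,
$$\mathbb P(|R|\le1)\ge2^{-k}. \tag{6}$$

**Step 1: many separated sums.** Esseen's form of the Kolmogorov–Rogozin inequality [E68] gives $\mathbb P(|R|\le1)\le C(\sum_i\min(\Delta_i^2,1))^{-1/2}$. So for $I=\{i:|\Delta_i|>1\}$, both $|I|$ and $\sum_{i\notin I}\Delta_i^2$ are at most $C4^k$. By Chebyshev's inequality,
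$$\mathbb P\Big(\Big|\sum_{i\notin I}x_i\Delta_i\Big|>4^k\Big)<2^{-k}.$$

Let $N'=N-\lceil3/\gamma\rceil$. For $j\le N'$ we have $r_j\ge8^k$. Since $s(r_j)\ge2^{-k}$, there is a signed sum $w_j=\sum_{i\in I}\pm\Delta_i$ with $r_j/4\le|w_j|\le2r_j$.

Put $M=\lfloor2^{\gamma k}/32\rfloor$ and consider the $M^{N'}$ sums
$$\sum_{j\le N'}m_jw_j,\qquad m_j\in\{0,\dots,M-1\}. \tag{7}$$
If two coefficient vectors first differ at $j$, their sums differ by at least $r_j/4-2M\sum_{l>j}r_l\ge r_j/8\ge1$. We will show that (6) leaves no room for so many separated sums.

**Step 2: at most $k$ generators.** Choose a maximal $\Lambda\subseteq I$ such that every nontrivial $\{-1,0,1\}$-combination of $(\Delta_l)_{l\in\Lambda}$ exceeds $1$ in absolute value. Given the signs outside $\Lambda$, at most one sign pattern on $\Lambda$ has $|R|\le1$. So $|\Lambda|\le k$ by (6). By maximality, each $\Delta_i$ with $i\in I$ is within $1$ of a $\{-1,0,1\}$-combination of $(\Delta_l)_{l\in\Lambda}$.

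**Step 3: most coordinates generate few sums.** Let $\zeta$ be standard normal. Then
$$e^{-1/2}2^{-k}\le\mathbb Ee^{-R^2/2}=\mathbb E\prod_i\cos(\zeta\Delta_i)\le\mathbb E\exp\Big(-\frac12\sum_i\sin^2(\zeta\Delta_i)\Big).$$
So the event $\mathcal B=\{\sum_i\sin^2(\zeta\Delta_i)\le4k\}$ has probability at least $2^{-k-1}$. The function
$$f(w)=\mathbb E[\sin^2(\zeta w)\mid\mathcal B]^{1/2}$$
is even and subadditive, and $\sum_if(\Delta_i)^2\le4k$.

Let $\ell=\lfloor M^{\eta/10}\rfloor$. The exceptional set $E=\{i\in I:f(\Delta_i)>1/(2\ell)\}$ has size at most $16k\ell^2$. Put
$$A=\{0\}\cup\{\pm\Delta_i:i\in I\setminus E\}.$$
Write $mA$ for the $m$-fold sumset. Let $\mathsf P(Y)$ be the largest size of a subset of $Y$ whose points are at mutual distance at least $1$.

Every $v\in\ell A$ has $f(v)\le1/2$, so $\mathbb E[\cos(2\zeta v)\mid\mathcal B]\ge1/2$. If $v_1,\dots,v_J\in\ell A$ are at mutual distance at least $1$, then
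$$\frac{J^2}4\le\mathbb E\Big[\Big|\sum_je^{2\mathrm i\zeta v_j}\Big|^2\,\Big|\,\mathcal B\Big]\le2^{k+1}\sum_{j,l}e^{-2(v_j-v_l)^2}\le2^{k+2}J.$$
Hence $\mathsf P(\ell A)\le2^{k+4}$.

Since $\log\ell$ is of order $k$, the pigeonhole principle along $A,4A,16A,\dots$ gives $Y=uA$ with $4u\le\ell$ and $\mathsf P(4Y)\le D\,\mathsf P(Y)$, where $D=\mathcal O(1)$. Choose a maximal $F\subseteq3Y$ such that the translates $v+Y$, $v\in F$, are at mutual distance at least $1$. Then $|F|\le D$. By maximality and the symmetry of $Y$, we have $3Y\subseteq F+2Y+(-1,1)$. By induction,
$$mA\subseteq(m+2)Y\subseteq mF+2Y+(-m,m).$$
So for every $m\ge1$, the set $mA$ lies within distance $m+1$ of a set of at most $(m+1)^D2^{k+4}$ points.

**Step 4: counting.** Each sum in (7) equals $\sum_{i\in I}b_i\Delta_i$ with integers $|b_i|\le MN$. Put $m=MN|I|\le2^{\mathcal O(k)}$. The part over $I\setminus E$ lies in $mA$. By Step 2, the part over $E$ is within $m$ of an integer combination of $(\Delta_l)_{l\in\Lambda}$ with coefficients bounded by $MN|E|\le48k^2M\ell^2$.

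Thus all the sums lie within $2m+1$ of a set of at most $(m+1)^D2^{k+4}(100k^2M\ell^2)^k$ points. Each of these points is that close to at most $4m+3$ sums, so
$$M^{N'}\le2^{\mathcal O(k)}\big(100k^2M^{1+\eta/5}\big)^k.$$
Since $\log M$ is of order $k$, this gives $N\le(1+\eta/5)k+\mathcal O(\log k)$. That is a contradiction for large $k$. ∎

The next lemma adapts Lemma 2 to the separation that AM produces.

**Lemma 3.** *Let $\eta\in(0,1)$ and $T\ge T_0(\eta)$. Suppose $r_0,\dots,r_{T-1}>0$ and $s_t=s(r_t)$ satisfy*
$$r_{t'}\le T^{10}\,2^{-(t'-t)}\,s_t^{1/12}\,r_t\qquad\text{for all }t<t'. \tag{8}$$
*Then $\#\{t:s_t\ge2^{-k}\}\le(1+\eta)k+\eta T$ for every $k\ge0$.*

*Proof.* Let $k_1=\lceil T^{1/3}\rceil$. Within a residue class modulo $2k_1$, successive scales have ratio at most $T^{10}2^{-2k_1}\le2^{-k_1}$. Apply Lemma 2, with both parameters equal to $1$, to each class. It shows that at most $4k_1^2\le\eta T$ indices have $s_t\ge2^{-k_1}$.

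Now put $\omega=\eta/3$ and let $k\ge k_1$. Among the indices with $2^{-k}\le s_t<2^{-\omega k}$, successive scales have ratio at most $T^{10}2^{-\omega k/12}\le2^{-\omega k/24}$. By Lemma 2 there are at most $(1+\omega)k$ such indices. Apply this to $k,\omega k,\omega^2k,\dots$ for as long as these are at least $k_1$. The bounds sum to at most $k(1+\omega)/(1-\omega)\le(1+\eta)k$. ∎

## C Proof of Theorem 2

It suffices to treat small $\eta$, and to prove both claims with a constant multiple of $\eta$ in place of $\eta$.

**The rate.** By Lemma 1 and Markov's inequality, with probability at least $1-1/T-T\pi_n$ we have, for all $t<T$,
$$\delta_{t+1}\le\delta_t/2,\qquad\delta_{t+1}^2\le C_1T^2g_t\delta_t^2 .$$
If some $g_t\le2^{-T^2}$, we are done. So assume that every $g_t$ exceeds $2^{-T^2}$.

Values $|R|\le T^22^{-T^2}\delta_t$ contribute at most $T^44^{-T^2}$ to $g_t$. Values $|R|>T^2\delta_t$ contribute at most $\mathbb E[W_t^2\mathbf 1\{W_t>T^2\}]\le Ce^{-cT^4}$. The $T^2$ shells in between therefore contribute at least $g_t/2$. Hence there is $r_t\le T^2\delta_t$ with $g_t\delta_t^2\le2T^2r_t^2s_t$, where $s_t=s(r_t)$. It follows that
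$$\delta_{t+1}\le CT^2\sqrt{s_t}\,r_t\le CT^4\sqrt{s_t}\,\delta_t. \tag{9}$$

For $t'>t$ we have $r_{t'}\le T^22^{-(t'-t-1)}\delta_{t+1}$, so (8) holds. By Lemma 3, the $j$-th largest $s_t$ is at most $2^{-(j-\eta T)/(1+\eta)}$. Multiplying (9) over $t$ gives
$$\log_2\frac{\delta_T}{\delta_0}\le-\frac{1/2-\eta}{2(1+\eta)}\,T^2+\mathcal O(T\log T),$$
as required.

**Exact recovery.** Put $k=(1+\eta)\log_2n$ and $T=\lceil(1+5\eta)\log_2n\rceil$. Consider the shells whose scales are powers of two. For a large integer $l$, at most $2l^2$ of them have probability at least $2^{-l}$. This follows from Lemma 2 by splitting the exponents into residue classes modulo $l$.

Call a shell *heavy* if its probability is at least $2^{-k}$. There are $\mathcal O(k^2)$ heavy shells. The others have total probability at most
$$C\sum_{j\ge0}(k+j)^22^{-k-j}=\mathcal O(k^2n^{-1-\eta}).$$
So with probability $1-o(1)$, the following hold in each of the first $T$ rounds:

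- the conclusions of Lemma 1 hold, and all $W_i\le T$;
- every nonzero $|R_i|$ lies in a heavy shell;
- a heavy shell of probability $s$ has empirical frequency at most $s+n^{-1/3}\le2s^{1/6}$.

The last item uses the Dvoretzky–Kiefer–Wolfowitz inequality and $s\ge n^{-2}$.

Suppose $\delta_T>0$. Then $U_t>0$ for all $t<T$. Let $r_t$ be the scale of a shell contributing most to $U_t$. This shell is heavy, and
$$r_t\le2T\delta_t,\qquad\delta_{t+1}^2\le CT^2s_t^{1/6}r_t^2 .$$
So (8) holds again, and Lemma 3 gives $T\le(1+\eta)k+\eta T$. This implies $(1+5\eta)(1-\eta)\le(1+\eta)^2$, which is false for $\eta<1/3$. ∎

## D Proof of Theorem 3

**The instances.** Let $T$ be the largest time in the statement. We choose $\nu>0$ small in terms of $\kappa$. Each construction specifies a radius $a$ and probabilities $s_t$. We then take $\delta_0$ to be a small absolute multiple of $a\sqrt\nu$, and set
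$$r_0=\frac{\delta_0}3,\qquad r_{t+1}=\frac{\sqrt{s_t}}{200\sqrt\kappa}\,r_t .$$

*(a)* Let $s_t=\nu/((t+2)\log^2(t+2))$ and $a=1/3$. Let $\xi$ be symmetric, with $|\xi|$ uniform on $(r_t/2,r_t]$ with probability $s_t$, for each $t\ge0$. With the remaining probability, $|\xi|$ is uniform on $[b/2,b]$, where $b\in[1,2]$ is chosen so that $\mathbb E\xi^2=1$. The coordinates of $x$ are independent copies of $\xi$, and $\Delta=(1,0,\dots,0)$. Let $\mathcal E_t=\{r_t/2<|R|\le r_t\}$.

*(b)* Let $m_0$ be a large even constant, and let $\nu$ be the probability that $m_0$ random signs sum to zero. Put $s_t=\nu2^{-t-1}$ and $a=m_0^{-1/2}$. The vector $\Delta$ consists of $m_0$ entries equal to $a$, then the pairs $(r_t/3,r_t/3)$ for $0\le t<T$, then zeros. Let $\mathcal E_t$ be the event that the first $m_0$ signs sum to zero and pair $t$ is the first pair with equal signs.

In both cases $\mathbb P(\mathcal E_t)=s_t$, and $r_t/2<|R|\le r_t$ on $\mathcal E_t$. Also $\mathbb P(|R|\le a)\le3\nu$. The vector $x$ is isotropic and sub-Gaussian with an absolute constant, so Assumption 2 holds with $\lambda=1/2$.

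For a vector $v$, let $v'$ be its projection onto the support of $\Delta$, and let $v''=v-v'$. We show by induction that, for $t\le T$,
$$\delta_0\ge\delta_t\ge3r_t,\qquad\|(e_j^{(t)})'\|\le\delta_t/100\quad(j=1,2). \tag{10}$$
We choose any start satisfying (10). Both claims of the theorem follow by expanding the recursion for $r_t$. The upper bound on $\delta_t$ comes from Lemma 1. Fix a round $t<T$ in which (10) holds.

**A constant fraction of $\mathcal E_t$ is mislabeled.** Put $\alpha_\pm=\langle x,e_1\pm e_2\rangle$. The squared residual for the correct regressor, minus that for the other one, equals
$$(\alpha_+-R)(\alpha_-+R)\ \text{ if }z=1,\qquad-(\alpha_++R)(\alpha_-+R)\ \text{ if }z=2.$$
The sample is mislabeled when this quantity is positive, and also when it is zero and $z=1$.

If $|\alpha_+|>|R|$, the two quantities have opposite signs or both vanish. If $R(\alpha_-+R)<0$, their sum is positive. Consequently, at least one of the two labels leads to a mistake whenever
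$$\operatorname{sign}(R)\,\langle x,w\rangle<-|R| \tag{11}$$
for $w=e_1+e_2$ or $w=e_1-e_2$. Let $w$ be the longer of these two vectors. Then $\|w\|\ge\delta_t$ and $\|w'\|\le\delta_t/50$, so $\|w''\|\ge0.98\,\delta_t$.

Split $x'=x^\flat+x^\sharp$, where $x^\flat$ is the first coordinate in (a) and pair $t$ in (b). Condition on $\mathcal E_t$ and $x^\flat$, which fixes $\operatorname{sign}(R)$. Then:

- $|\langle x^\flat,w\rangle|\le0.04\,\delta_t$;
- $x^\sharp$ is symmetric, so $\operatorname{sign}(R)\langle x^\sharp,w\rangle\le0$ with probability at least $1/2$;
- $\langle x'',w\rangle$ is independent of $x'$ and symmetric, with variance $\|w''\|^2$ and fourth moment at most $4\|w''\|^4$.

By the Paley–Zygmund inequality, $\operatorname{sign}(R)\langle x'',w\rangle\le-0.49\,\delta_t$ with probability at least $9/128$. Since $|R|\le\delta_t/3$, inequality (11) has conditional probability at least $9/256$.

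A sample thus lies in $\mathcal E_t$ and is mislabeled with probability at least $s_t/60$. By Chernoff's bound, except with probability $e^{-ns_t/480}$,
$$\sum_{i\in S}R_i^2\ge ns_tr_t^2/480. \tag{12}$$

**The mistakes do not cancel.** We have $\mathbb P(|R|\le\delta_tW)\le3\nu+4\delta_0^2/a^2\le4\nu$. So $|S|\le5\nu n$ with probability $1-e^{-cn}$.

We use [V10, Theorem 5.39]. For an $N\times l$ matrix $B$ with independent isotropic sub-Gaussian rows, it gives
$$\big|\|Bv\|-\sqrt N\big|\le C\sqrt l+u\quad\text{for all unit }v,$$
with probability at least $1-2e^{-cu^2}$. The constants depend only on the sub-Gaussian norm, so here they are absolute. Our design has i.i.d. entries, so this applies to its submatrices and their transposes.

Let $\vartheta=10^{-4}$, and let $G_j^*$ be the Gram matrix of the samples with true label $j$. For large $\kappa$, with probability $1-Ce^{-cn}$,
$$\|G_j^*-\tfrac n2I\|\le\vartheta n .$$
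Next take $u=C\sqrt{\nu n\log(1/\nu)}$ and a union bound over all sets $I$ of at most $5\nu n$ samples. Recall that $\nu$ is small in terms of $\kappa$, and that the support of $\Delta$ has size $o(d)$. With probability $1-Ce^{-cn}$, all such $I$ and all $v\in\mathbb R^I$ satisfy
$$\tfrac12\sqrt d\,\|v\|\le\|X_I^\top v\|\le2\sqrt d\,\|v\|,\qquad\|(X_I^\top v)'\|\le\vartheta\sqrt d\,\|v\|. \tag{13}$$
In particular $\|G_j-G_j^*\|\le4d\le\vartheta n$, and hence $\|\frac2nG_j-I\|\le4\vartheta$.

Let $v_j$ be the right-hand side of the $j$-th equation in (4). Then
$$\|\tfrac n2e_j^+-v_j\|\le8\vartheta\|v_j\|,\qquad\|v_j'\|\le2\vartheta\|v_j\|.$$
It follows that $\|(e_j^+)'\|\le\|e_j^+\|/100$ and $\|e_j^+\|\ge\|v_j\|/n$. One of $S\cap J_1$ and $S\cap J_2$ carries at least half of the sum in (12). So (13) gives
$$\delta_{t+1}\ge\frac{\sqrt d}{2n}\sqrt{\frac{ns_t}{960}}\;r_t\ge3r_{t+1}.$$
This proves (10) at time $t+1$.

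Finally, $ns_t\ge c\log^2n$ for all $t<T$ in both constructions. The failure probabilities therefore sum to $o(1)$. ∎

## E Proof of Theorem 4

Put $\varphi(s)=s\log(e/s)$, which is increasing and concave on $[0,1]$. Let $\chi=(d+\log n)/n$. For a fixed set $I$ and unit vector $u$, sub-Gaussianity gives
$$\mathbb P\Big(\sum_{i\in I}\langle x_i,u\rangle^2>v\Big)\le2^{|I|}e^{-cv}.$$
Take a union bound over all $I$ and over a $1/4$-net of the sphere of size $9^d$. With probability at least $1-1/n$, for every $I$ and every pair of errors $(e_1,e_2)$,
$$\frac1n\sum_{i\in I}W_i^2\le C\big(\chi+\varphi(|I|/n)\big). \tag{14}$$
In particular, for any $h>0$, at most $Cn/h^2$ samples have $W_i\ge h$.

The VC event in Section A does not involve the iterate. On that event and (14), the bound $\delta_+^2\le C_1U\delta^2$ therefore holds for all iterates with $\delta\le ca$. With probability $1-e^{-cn}$, at most $2c_0n$ samples have $0<|R_i|\le a$. Then (14) gives
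$$U\le C\big(\chi+\varphi(2c_0+C\delta^2/a^2)\big)\le1/(4C_1),$$
provided $c_0$, $\delta/a$ and $d/n$ are small enough. So the error halves in every round, from every admissible start.

Fix a start and a time $T$ with $\delta_T>0$. Let $\hat s_t$ be the fraction of samples in the event $A_t$ of Section 5. The argument for (2), applied to the empirical distribution, shows that the average of the $\hat s_t$ is at most $C\log T/T$. The argument for (3), with (14) in place of Hölder's inequality, gives
$$U_t\le T^{-2}+C\big(\chi+\varphi(\hat s_t)\big).$$
By concavity, the average of the $U_t$ is at most $C(\chi+\log^2T/T)$. Since $\delta_T^2\le\delta_0^2\prod_{t<T}C_1U_t$, the inequality of arithmetic and geometric means completes the proof. ∎
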